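\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\thetabody}{TH}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ones}{\bar{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Short Proofs for Unit-Distance Representations]{Short Proofs for
  Unit-Distance Representations\\ in Hyperspheres and Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give short, self-contained proofs of the main results in the study
  of unit-distance representations by de Carli Silva and Tun\c{c}el. A
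  least-squares argument and a change of sign show that the Lov\'asz
  theta number determines both the smallest hypersphere and the smallest
  ball that contain a representation of a graph. The weighted min-max
  theorem follows in the same way. We then prove that the corresponding
  problem for ellipsoids is NP-hard, by a reduction from $3$-colouring
  in which the position of a node is its colour. The reduction also
  applies to positive definite forms and to approximate computation.
\end{abstract}

\maketitle

\section{Introduction}

How much room is needed to draw a graph with all edges of length one?
The answer of de Carli Silva and Tun\c{c}el~\cite{CST} has two sides.
For hyperspheres and balls, the optimal radius is a function of the
theta number of the complement. This identity, due to
Lov\'asz~\cite{Lovasz03} for hyperspheres, is the source of their
min-max theorems. For ellipsoids of arbitrary shape, the problem is
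NP-hard. Either statement may be regarded as the main theorem
of~\cite{CST}, so we prove both.

In~\cite{CST}, the identity is derived from strong duality for
semidefinite programs (SDPs), and the passage to balls uses a second
pair of SDPs and a result of Gijswijt~\cite{Gijswijt}. We treat
hyperspheres and balls together, with no dual program, Slater point or
separation theorem. We also give a formula that moves a representation
from a ball to a hypersphere of the same radius.

The larger saving is in the hardness theorem. Its proof in~\cite{CST}
rests on Saxe's theorem on graphs with prescribed edge
lengths~\cite{Saxe}, a gadget made of two Moser spindles, and an
existence theorem for optimal representations. We replace these by a
direct reduction from $3$-colouring and a compactness argument on a
graph with nine nodes. The NP-hardness of $3$-colourability~\cite{GJS}
is the only result beyond basic linear algebra and calculus that we use
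without proof.

\section{Preliminaries}

Graphs are finite and simple, with at least one node, and
$\overline{G}$ is the complement of~$G$. We write $\Sym^V$ for the
symmetric $V\times V$ matrices, with inner product $\ip{A}{B}=\Tr(AB)$,
and $\Sym^V_+$ for the positive semidefinite ones. The latter are
exactly the Gram matrices, and any two of them have nonnegative inner
product. Norms without a subscript are Euclidean, and $\ones$ is the
all-ones vector. Numbered results of~\cite{CST} refer to its arXiv
version.

Let $G=(V,E)$ be a graph. Let $\pi\colon\Sym^V\to\Sym^V$ be the
orthogonal projection that keeps the entries on the diagonal and on the
edges of~$G$ and sets all others to zero. Put
$\Kcal:=\{X\in\Sym^V_+:\pi(X)=X\}$. The \emph{theta number}
of~$\overline{G}$ is
\begin{equation}\label{eq:theta}
  \overline{\vartheta}(G)
  :=\max\{\ones^TX\ones : X\in\Kcal,\ \Tr(X)=1\}\ \ge 1.
\end{equation}

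A map $u\colon V\to\R^d$, not necessarily injective, is a
\emph{unit-distance representation} of~$G$ if $\|u(i)-u(j)\|=1$ for all
$\{i,j\}\in E$. The least $d$ for which one exists is $\dim(G)$.

\section{Hyperspheres, balls and the theta number}

Let $t(G)$ be the least squared radius of a hypersphere, of any
dimension, that contains a unit-distance representation of~$G$. Define
$t_b(G)$ likewise with balls. The next statement combines Lov\'asz's
identity with its extension to balls; see
\cite[Theorems~3.1 and~3.5]{CST}. In the language of vector colourings,
the identity for $t(G)$ also appears in~\cite{KMS}.

\begin{theorem}[\cite{Lovasz03,CST}]\label{thm:main}
  Every graph $G$ satisfies
  \[
    2t_b(G)=2t(G)=1-1/\overline{\vartheta}(G).
  \]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We obtain the optimal representation from a known criterion for matrix
completion~\cite{PPS}. The proof below is the classical nearest-point
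argument for cones (cf.~\cite{Moreau}), which is especially short here
because the whole diagonal is prescribed.

\begin{proposition}\label{prop:fit}
  If $C\in\Sym^V$ and $\ip{C}{X}\ge0$ for all $X\in\Kcal$, then
  $\pi(Z)=\pi(C)$ for some $Z\in\Sym^V_+$.
\end{proposition}

\begin{proof}
  Choose $Z\in\Sym^V_+$ to minimize $\|\pi(Z-C)\|^2$. A minimizer
  exists, since a bound on this function bounds the diagonal of~$Z$, and
  hence all of~$Z$. Put $R:=\pi(Z-C)$. The derivative at~$Z$ in a
  direction~$D$ is $2\ip{R}{D}$. The feasible directions $D=xx^T$ show
  that $R\in\Kcal$, and the feasible direction $D=-Z$ shows that
  $\ip{R}{Z}\le0$. Thus $\|R\|^2=\ip{R}{Z}-\ip{R}{C}\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $\theta:=\overline{\vartheta}(G)$. By~\eqref{eq:theta},
  Proposition~\ref{prop:fit} applies to
  $C:=\frac12(I-\ones\ones^T/\theta)$. It gives vectors of squared norm
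  $\frac12(1-1/\theta)$ whose inner product on each edge is
  $-1/(2\theta)$. Each edge then has length one, so
  $2t_b(G)\le2t(G)\le1-1/\theta$.

  Now let $X$ be optimal in~\eqref{eq:theta} and put $y:=X\ones$.
  Multiplying row~$i$ and column~$i$ of~$X$ by $-1$ gives a feasible
  matrix of value $\theta-4(y_i-X_{ii})$. Hence $y_i\ge X_{ii}\ge0$. If
  $u$ is a unit-distance representation with Gram matrix~$Z$ and
  $\|u(i)\|^2\le t$ for all~$i$, then
  \[
    \theta-1=\sum_{i,j\in V}X_{ij}\|u(i)-u(j)\|^2
    =2\sum_{i\in V}y_i\|u(i)\|^2-2\ip{X}{Z}\le2t\theta .
  \]
  Therefore $2t_b(G)\ge1-1/\theta$.
\end{proof}

The idea of using $X\ones\ge0$ comes from~\cite{CST}, where this
inequality is deduced from an eigenvector argument of
Gijswijt~\cite[Proposition~9]{Gijswijt}. The change of sign replaces
that argument.

\subsection{From balls to hyperspheres}

It is remarked after \cite[Corollary~3.9]{CST} that the construction
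there, which passes from balls to hyperspheres, needs to solve an SDP
and may ignore the given representations. The following formula avoids
this. It is not needed elsewhere in this paper. The restriction to
$t<1/2$ is harmless, as $2^{-1/2}$ times an orthonormal basis represents
every graph on~$V$.

\begin{proposition}
  Let $u$ be a unit-distance representation of~$G$ with
  $\|u(i)\|^2\le t<1/2$ for all $i\in V$. Put $a:=\frac12-t$ and
  $a_i:=\frac12-\|u(i)\|^2$. Then
  \[
    Z_{ii}:=t,\qquad
    Z_{ij}:=\frac{2a}{a_i+a_j}\,u(i)^Tu(j)\quad(i\ne j)
  \]
  defines the Gram matrix of a unit-distance representation of~$G$.
\end{proposition}

\begin{proof}
  We use the usual integral representation of a Cauchy matrix. Since
  $a_i\ge a>0$, the functions $s\mapsto\sqrt{2a}\,e^{-a_is}u(i)$ are
  square integrable on $[0,\infty)$. Their Gram matrix agrees with~$Z$
  off the diagonal, and its diagonal entries are
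  $(a/a_i)\|u(i)\|^2\le t$. So $Z\in\Sym^V_+$. On an edge we have
  $2u(i)^Tu(j)=-(a_i+a_j)$, whence $Z_{ij}=-a$ and
  $Z_{ii}-2Z_{ij}+Z_{jj}=1$.
\end{proof}

\subsection{The weighted min-max theorem}

Let $w\in\R^V_+\setminus\{0\}$ and put $W_{ij}:=\sqrt{w_iw_j}$. The
weighted theta number $\vartheta(\overline{G},w)>0$ is the maximum of
$\ip{W}{X}$ over the feasible set of~\eqref{eq:theta}.
Following~\cite{CST}, call $(Z,t)\in\Sym^V_+\times\R$ \emph{feasible} if
\begin{align*}
  Z_{ii}&=\tfrac12+(t-\tfrac12)w_i &&(i\in V),\\
  Z_{ii}-2Z_{ij}+Z_{jj}&=1+(t-\tfrac12)(w_i-2W_{ij}+w_j)
  &&(\{i,j\}\in E),
\end{align*}
and let $t(G,w)$ be the least feasible~$t$. Substituting the first
equation into the second shows that together they say
\begin{equation}\label{eq:feasible}
  \pi(2Z)=\pi\bigl(I-(1-2t)W\bigr).
\end{equation}

An \emph{orthonormal representation} of~$\overline{G}$ assigns unit
vectors $q(i)$ to the nodes so that nodes adjacent in~$G$ receive
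orthogonal vectors. The set $\thetabody(\overline{G})$ consists of the
$x\in\R^V_+$ with $\sum_i(c^Tq(i))^2x_i\le1$ for all such~$q$ and all
unit vectors~$c$. We read $1/0$ as $+\infty$.

\begin{theorem}[{\cite[Theorem~3.12]{CST}}]\label{thm:weighted}
  We have $2t(G,w)+1/\vartheta(\overline{G},w)=1$. If $(Z,t)$ is
  feasible and $x\in\thetabody(\overline{G})$, then
  \[
    2t+1/(w^Tx)\ge1,
  \]
  and equality holds exactly when $t=t(G,w)$ and
  $w^Tx=\vartheta(\overline{G},w)$.
\end{theorem}

\begin{proof}
  Put $\theta:=\vartheta(\overline{G},w)$ and let $X$ attain this
  maximum. Pairing \eqref{eq:feasible} with~$X$ gives
  $(1-2t)\theta\le1$ for every feasible~$t$.
  Proposition~\ref{prop:fit}, with $C:=\frac12(I-W/\theta)$, gives a
  feasible pair $(Z^*,t^*)$ that attains equality. This proves the
  identity.

  Let $Z^*$ be the Gram matrix of~$u$. By~\eqref{eq:feasible},
  $q(i):=\sqrt{w_i/\theta}\oplus\sqrt2\,u(i)$ is an orthonormal
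  representation of~$\overline{G}$, and $c:=1\oplus0$ yields
  $w^Tx\le\theta$. Hence both terms on the right of
  \[
    2t+\frac1{w^Tx}-1=2(t-t^*)+\Bigl(\frac1{w^Tx}-\frac1\theta\Bigr)
  \]
  are nonnegative, and the rest follows.
\end{proof}

The case $w=\ones$ is \cite[Proposition~3.2]{CST}. It is classical that
some $x\in\thetabody(\overline{G})$ attains
$w^Tx=\vartheta(\overline{G},w)$; Appendix~\ref{sec:appendix} recalls
the proof.

\section{Representations in the plane and in ellipsoids}

For $A\in\Sym^d_+$ and $p\in[1,\infty]$, let
\[
  \Ecal_p(G;A):=\inf_u\bigl\|\bigl(u(i)^TAu(i)\bigr)_{i\in V}\bigr\|_p,
\]
where $u$ ranges over the unit-distance representations of~$G$
in~$\R^d$. For $p=\infty$ this asks for the smallest ellipsoid
$\{x:x^TAx\le t\}$ that contains a representation. As in~\cite{CST},
hardness comes from the planar problem.

\begin{theorem}[\cite{HKP}; {\cite[Theorem~5.4]{CST}}]\label{thm:plane}
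  It is NP-hard to decide whether a graph has a unit-distance
  representation in~$\R^2$.
\end{theorem}

\begin{proof}
  Given $G=(V,E)$, build a graph $G^*$ as follows. Start with the nodes
  of~$G$, none of its edges, and two new nodes $o$ and~$z$.
  \begin{itemize}
  \item For each $i\in V$, add a node $i'$ and the edges of the
    triangles $ozi'$ and $oi'i$.
  \item For each $e=\{i,j\}\in E$, with its ends in either order, add a
    new triangle $a_eb_ec_e$. Join $a_e$ and $b_e$ to~$i$, and join
    $c_e$ to~$j$.
  \end{itemize}
  We claim that $\dim(G^*)\le2$ if and only if $G$ is $3$-colourable.
  Identify $\R^2$ with~$\mathbb{C}$, let $\zeta$ be a primitive sixth
  root of unity, and take $\Omega:=\{1,\zeta^2,\zeta^{-2}\}$ as the set
  of colours.

  Let $u$ represent $G^*$ in the plane. After a rigid motion, $u(o)=0$
  and $u(z)=1$. The two triangles added for~$i$ give
  $u(i')=\zeta^{\pm1}$ and $u(i)=\zeta^{\pm1}u(i')\in\Omega$. If
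  $u(i)=u(j)$ for some $e=\{i,j\}\in E$, then
  $u(i),u(a_e),u(b_e),u(c_e)$ are four points at mutual distance one,
  which is impossible in the plane. Thus
  \begin{equation}\label{eq:colouring}
    \text{$u$ restricts to a proper colouring $V\to\Omega$ of~$G$.}
  \end{equation}

  Conversely, let $u\colon V\to\Omega$ be a proper colouring. Put
  $u(o):=0$ and $u(z):=1$, and let $u(i')$ be one of $\zeta^{\pm1}$ at
  distance one from $u(i)$. For $e=\{i,j\}\in E$ we have
  $|u(i)-u(j)|=\sqrt3$, so $c_e$ can be placed at distance $\sqrt3$ from
  $u(i)$ and distance one from $u(j)$. The segment from $u(i)$ to
  $u(c_e)$ is the long diagonal of a rhombus made of two unit
  equilateral triangles. Place $a_e$ and $b_e$ at its other two corners.
\end{proof}

Horvat, Kratochv\'{\i}l and Pisanski~\cite{HKP} prove this theorem from
$3$-SAT, using a six-node clause gadget and a case analysis. The proof
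in~\cite{CST} starts from Saxe's theorem, itself a reduction from
$3$-SAT; see~\cite{KL} for a recent account. Schaefer~\cite{Schaefer}
obtains, by a longer argument, completeness of unit-distance
realizability for the existential theory of the reals.

Two ingredients above are borrowed. The edge gadget is a piece of the
Moser spindle~\cite{Moser}, and it is used in~\cite{CST} to keep two
nodes apart for the same reason. Taking three points of a circle as
colours is the idea of the reduction for~$\R^3$ in~\cite{HKP}. What we
add is the pair of triangles that confines a node to three points of the
plane. With it, keeping nodes apart is the only other thing that a
gadget has to do.

\subsection{Hardness for ellipsoids}

Each edge of~$G$ is tested by only nine nodes of~$G^*$. For this reason
the reduction tolerates an error that does not depend on~$G$.

\begin{theorem}\label{thm:ellipsoid}
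  There is a rational constant $\delta>0$ with the following property.
  Let $G$ be a graph, $N:=|V(G^*)|$, $p\in[1,\infty]$, $\eps\ge0$, and
  $A:=\Diag(\eps,\eps,1,\dots,1)\in\Sym^N_+$. Then
  \[
    \Ecal_p(G^*;A)\le4\eps N^{1/p}\ \text{ if $G$ is $3$-colourable,}
    \qquad
    \Ecal_p(G^*;A)\ge\delta\ \text{ otherwise.}
  \]
  In particular, for each fixed~$p$, it is NP-hard to compute
  $\Ecal_p(H;A)$ from a graph~$H$ and a rational matrix
  $A\in\Sym^{V(H)}_+$.
\end{theorem}

\begin{proof}
  Every node of $G^*$ is within two steps of~$o$. So a planar
  representation with $u(o)=0$ lies in the disc of radius two, which
  gives the upper bound.

  Suppose that no $\delta$ gives the lower bound. Then for each~$n$
  there are a graph $G_n$ that is not $3$-colourable and a unit-distance
  representation of~$G_n^*$ within distance $1/n$ of the plane of the
  first two coordinates. Project it onto that plane; the squared edge
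  lengths now lie in $[1-4/n^2,1]$. By a rigid motion, put $o$ at~$0$
  and $z$ on the nonnegative real axis. Colour each node of~$G_n$ by a
  nearest point of~$\Omega$. Some edge $e=\{i,j\}$ of~$G_n$ receives the
  same colour~$\omega$ at both ends.

  The nodes $o,z,i,i',j,j',a_e,b_e,c_e$ span a copy of the fixed graph
  $K_2^*$, drawn in the disc of radius two. Along a subsequence,
  $\omega$ is constant and these drawings converge to a unit-distance
  representation $u$ of~$K_2^*$ with $u(o)=0$ and $u(z)=1$.
  By~\eqref{eq:colouring}, $u(i)$ and $u(j)$ are distinct points
  of~$\Omega$. But $\omega$ is a nearest point of~$\Omega$ to each of
  them, a contradiction.

  The last assertion follows by taking $\eps=0$.
\end{proof}

The last assertion is the hardness theorem of~\cite{CST}, which is
proved there with a singular matrix and an exact test for zero. Taking
$\eps=\delta/(8N)$ shows that the problem stays NP-hard for positive
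definite~$A$, even if an additive error of $\delta/5$ is allowed. For
$p=\infty$ we may take $\eps=\delta/8$, so ellipsoids with just two axis
lengths, in a fixed ratio, are already hard.

\appendix

\section{Two complementary proofs}
\label{sec:appendix}

\begin{proof}[Proof that equality occurs in Theorem~\ref{thm:weighted}]
  This is Lov\'asz's argument~\cite{Lovasz79}, with weights. Let a
  matrix attaining $\theta:=\vartheta(\overline{G},w)$ be the Gram
  matrix of vectors~$v_i$, and put $s:=\sum_i\sqrt{w_i}\,v_i$, so that
  $\|s\|^2=\theta$. Let $\hat v_i:=v_i/\|v_i\|$, or $0$ if $v_i=0$, and
  put $x_i:=(s^T\hat v_i)^2/\theta$. For any orthonormal
  representation~$q$ of~$\overline{G}$, the nonzero vectors among the
  $q(i)\otimes\hat v_i$ are orthonormal. Bessel's inequality for
  $c\otimes s$ therefore gives $x\in\thetabody(\overline{G})$. Since
  $\sum_i\|v_i\|^2=1$, the Cauchy--Schwarz inequality gives
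  \[
    \theta^2=\Bigl(\sum_i\|v_i\|\sqrt{w_i}\,s^T\hat v_i\Bigr)^2
    \le\theta\,w^Tx .
  \]
  We saw that $w^Tx\le\theta$, so $w^Tx=\theta$.
\end{proof}

The analogue of Theorem~\ref{thm:plane} in higher dimensions is stated
in~\cite{HKP} and mentioned in~\cite{CST}. Tikhomirov~\cite{Tikhomirov}
observed that the proof in~\cite{HKP} relies on a false bound for the
chromatic number of spheres. He gave a different proof, which also
covers injective representations. For the notion used here, it is enough
to add edges to the construction of~\cite{HKP} so that its sphere
becomes a circle.

\begin{proposition}[\cite{HKP,Tikhomirov}]
  For each fixed $k\ge3$, it is NP-hard to decide whether a graph has a
  unit-distance representation in~$\R^k$.
\end{proposition}

\begin{proof}
  The Moser--Raiskii spindle consists of disjoint $k$-cliques $B,B'$ and
  nodes $r,s,s'$, where $r,s$ are joined to all of~$B$, $r,s'$ are
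  joined to all of~$B'$, and $s$ is joined to~$s'$. Exactly two points
  of~$\R^k$ are at distance one from all nodes of a represented
  $k$-clique, and they are $D:=\sqrt{2+2/k}$ apart. So a triangle with
  sides $D,D,1$ yields a representation of the spindle. Every
  representation $u$ in~$\R^k$ has $u(r)\ne u(s)$, since otherwise
  $\|u(r)-u(s')\|=1\notin\{0,D\}$.

  Add a disjoint copy of~$G$, and join each of its nodes to $r$, $s$ and
  a fixed set of $k-3$ nodes of~$B$. In any representation in~$\R^k$,
  these $k-1$ nodes are affinely independent, because the segment from
  $u(r)$ to $u(s)$ is perpendicular to the simplex $u(B)$ and passes
  through its barycentre. Hence the points at distance one from all of
  them form a circle, namely the circumcircle of the other three nodes
  of~$B$. A unit chord of this circle subtends $120^\circ$, so three
  half-open arcs of $120^\circ$ give a proper $3$-colouring of~$G$.
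  Conversely, a $3$-colouring of~$G$ extends any representation of the
  spindle: place the colour classes at those three nodes.
\end{proof}

\end{document}
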